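\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Causal Churn Analysis under Hidden Confounding:\\
Unknown Treatment Blocks Deconfound up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor block hazard model of Gao, Zhang and Yang groups the $2^k$ combinations of $k$ binary interventions into a few unknown blocks with equal effects. It assumes that all confounders are measured, and leaves open whether selection on latent customer factors can be allowed. We show that the block structure can itself remove such confounding. Let the $k$ components be independent given a hidden variable of arbitrary dimension and distribution. Suppose that this variable shifts their probabilities by a vector with bounded Euclidean norm and entries at most $\eps$. Regression can then have bias of constant order. Yet if there are $K$ blocks, any two models that fit the data agree on the causal effects up to an average error of $K^2\eps^{1-o(1)}$, and an error of order $\min(K^2\eps,1)$ is unavoidable. For $\eps\asymp k^{-1/2}$, the threshold is therefore $K=k^{1/4+o(1)}$. No proxy, pre-treatment outcome, null treatment, parametric outcome model or genericity condition is used. For fixed $K$, we also determine the minimax rate of estimation up to a constant in its exponent. The main tool is a Littlewood--Offord inequality for signed mixtures of product measures, which have unbounded degree.
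\end{abstract}

\section{Introduction}

A retention campaign usually combines many small incentives. With $k$ binary incentives there are $2^k$ treatments, and many of them act alike. \citet{gao2024} build this observation into a hazard model for churn, in which customers have latent factors and treatments fall into unknown blocks. The blocks serve to reduce variance. Confounding is handled separately, by weighting on observed covariates. Their paper ends by proposing an extension to \emph{latent ignorability}, under which treatment is unconfounded only given the latent factors.

The usual latent factor methods are not available for this extension. They learn the factors of a unit from its repeated outcomes, whereas a customer receives one treatment and churns once. One may instead try to learn the factors from the $k$ components of the treatment. This is the deconfounder of \citet{wang2019}, which rests on the idea that no confounder acts on a single cause alone. \citet{damour2019} showed that this idea faces a dilemma. If the treatment reveals the confounder, overlap fails. If it does not, the causal effects are unidentified even when the assignment mechanism is known.

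We show that unknown blocks overcome the second difficulty. Suppose that overlap holds and that the hidden variable moves no single component by more than $\eps$. We call such confounding \emph{diffuse}. It is not weak, since its effects accumulate over the components. However, it can change the regression function only gradually across treatments, while a block structure changes it in steps. We prove that the two can be told apart. This holds for every partition, every latent distribution and every pattern of effect modification, all of them unknown.

The paper makes four contributions.
\begin{itemize}
\item[1)] Identification: With $K$ unknown blocks, the data determine the mean potential outcomes up to an average error of $K^2\eps^{1-o(1)}$ (Theorem~\ref{thm:id}). The bound does not depend on the dimension of the confounder.
\item[2)] Sharpness: An error of order $\min(K^2\eps,1)$ occurs already with two customer types and a known assignment mechanism. The error is of constant order if the block structure, diffuseness or overlap is dropped (Theorem~\ref{thm:lower}).
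\item[3)] Estimation: For fixed $K$ and large sample size $N$, the sampling part of the minimax risk is $\exp\{-\Theta(\sqrt{\log N\log\log N})\}$ (Theorems~\ref{thm:est} and~\ref{thm:lower}). Bounds for clustering and treatment choice follow.
\item[4)] A Littlewood--Offord inequality: If a signed mixture of diffuse product measures vanishes on a fraction $\beta$ of the cube, its total mass is at most $\eps^{1-o(1)}/\beta$ times its total variation (Theorem~\ref{thm:lo}). The exponent is optimal.
\end{itemize}

\section{Related Work}

Data-driven grouping of treatments is studied by \citet{ma2022} and \citet{gao2024}, in both cases without hidden confounding. Matrix and tensor completion can allow selection on latent factors \citep{athey2021}, also for combinatorial treatments \citep{agarwal2023}, but needs many outcomes per unit. \citet{liu2026} shows how little survival data alone reveal about individual hazards.

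For multiple causes, the limits of the deconfounder are described by \citet{damour2019}, \citet{ogburn2019} and \citet{grimmer2023}. Positive results add proxies or null treatments \citep{miao2023}, a linear Gaussian treatment model with a parametric binary outcome \citep{kong2022}, or a categorical confounder with an identifiable mixture \citep{saha2026}. A single proxy suffices if its error mechanism is known \citep{vollmer2026}. Closest in spirit are the null treatment strategy of \citet{miao2023}, where the null set is unknown, and spectral deconfounding \citep{cevid2020}, which separates a sparse linear effect from dense linear confounding. The former needs the joint law of the treatment and the confounder to be identified up to a transformation of the confounder. The latter needs linearity. We need neither, and every component may affect the outcome.

Anti-concentration on the cube goes back to Littlewood and Offord and to \citet{erdos1945}. For polynomials of fixed degree, the exponent $1/2$ is due to \citet{meka2016}, building on \citet{kane2014}; see also \citet{kwan2023}. Our functions have unbounded degree. Approximating them to accuracy $\eps$ takes degree about $\log(1/\eps)/\log\log(1/\eps)$, where these bounds are vacuous. The same is true of the bound obtained from the invariance principle \citep{mossel2010} and the inequality of \citet{carbery2001}.

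Our proof borrows several ideas. The rotation of the cube by matrix conjugation is that of \citet{benefraim2008}. We run it in imaginary time and apply it to a log-determinant. We recall that commutator estimates for total influence also appear in recent work on the Gotsman--Linial and polynomial Littlewood--Offord problems. We cannot supply a precise reference, and we claim no priority for bounded degree. The passage from influence to noise sensitivity is due to \citet{peres2004}, and random restrictions play a similar role in \citet{kane2014} and \citet{meka2016}. Lemma~\ref{lem:jet} is an analogue of reverse hypercontractivity \citep{borell1982} for functions that change sign.

\section{Basic setup}

\subsection{Notation and preliminaries}

We fix $\gamma>0$ and $\kappa\in(0,1/2]$. Positive constants $c$ and $C$ depend only on $(\gamma,\kappa)$ and may change from line to line. For $0<\eps\le1/50$, put
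\[
\ell_\eps=\log(1/\eps),\qquad h_\eps=\ell_\eps/\log\ell_\eps .
\]
Both increase as $\eps$ decreases, and $e^{Ch_\eps}=\eps^{-o(1)}$. Total variation distance is the largest difference between the probabilities of an event. We write $[K]=\{1,\dots,K\}$.

A function $g$ on $\{\pm1\}^m$ has the expansion $g(\by)=\sum_S\widehat g(S)\prod_{i\in S}y_i$. For $\vartheta\ge1$, let
\[
\|g\|_{(\vartheta)}^2=\sum_S\vartheta^{|S|}\,\widehat g(S)^2 .
\]
Under the uniform measure, $\|g\|_{(1)}=\|g\|_2$. Bonami's inequality states that $\|g\|_4\le\|g\|_{(3)}$ \citep[Chapter~9]{odonnell2014}. The point $\by^{\oplus i}$ is $\by$ with its $i$-th sign reversed. For a multilinear polynomial, $\partial_S$ is the mixed partial derivative in the variables indexed by $S$.

\subsection{Potential outcomes and causal assumptions}

A customer receives a treatment $\bA\in\{0,1\}^k$ and has potential outcomes $Y^{(\ba)}\in[0,1]$. The outcome may be retention at time $t$, or lifetime up to $T$ divided by $T$. The hidden variable $U$ takes values in any measurable space. We observe independent copies of $(\bA,Y)$, and the target is
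\[
\psi(\ba)=\E\,Y^{(\ba)} .
\]
Let $\bar p_j=\pr(A_j=1)$ and $\xi_j(U)=\pr(A_j=1\mid U)-\bar p_j$. We assume the following.
\begin{itemize}
\item[A1)] (Latent Ignorability) $Y=Y^{(\bA)}$, and $\bA\ind Y^{(\ba)}\mid U$ for all $\ba$.
\item[A2)] (Unknown Blocks) $\E(Y^{(\ba)}\mid U)=\varphi_{z(\ba)}(U)$ for some map $z:\{0,1\}^k\to[K]$ and measurable functions $\varphi_1,\dots,\varphi_K$ with values in $[0,1]$.
\item[A3)] (Shared Confounding) $A_1,\dots,A_k$ are independent given $U$.
\item[A4)] (Overlap) $\kappa\le\bar p_j\le1-\kappa$ for all $j$, and $\|\bxi(U)\|_2\le\gamma$ almost surely.
\item[A5)] (Diffuseness) $\|\bxi(U)\|_\infty\le\eps$ almost surely.
\end{itemize}
A \emph{model} is any specification that satisfies A1)--A5). Two models may have different latent spaces, assignment mechanisms and partitions. Observed covariates can be handled by conditioning on them, and A4) and A5) then concern only the remaining confounding. We take follow-up to be complete. If the length of follow-up is recorded and independent of all other variables, one may restrict to the customers followed to the horizon.

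The hazard model of \citet{gao2024} satisfies A2). There $U$ is the customer factor, $K$ is the number of clusters, and $\varphi_b(u)=\prod_{s\le t}f\{\theta_{s,b}(u)\}$ for a link $f$ and linear functions $\theta_{s,b}$. We use neither the link nor the rank. Their weights are products over the components, and A3) is the latent version of that factorization. The norm bound in A4) amounts to a bounded $\chi^2$-divergence between the assignment law of each customer type and a common reference design. A5) is a quantitative form of the requirement that there be no single-cause confounder.

These assumptions allow substantial bias. Let $U=\pm1$ with equal probability, $\bar p_j=1/2$, $\xi_j=\gamma U/\sqrt k$ and $Y=\one(U=1)$. Treatment has no effect. But for large $k$, the regression $\E(Y\mid\bA)$ is close to $\mathrm{expit}(4\gamma s)$, where $s=k^{-1/2}\sum_j(2A_j-1)$ has fluctuations of order one.

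\subsection{Likelihood ratio representation}

Let $Q$ be the design that assigns the components independently with probabilities $\bar p_j$. We measure errors by $\|g\|_Q=\E_Q|g(\bA)|$. Code a treatment by
\[
x_j=\frac{a_j-\bar p_j}{\bar p_j(1-\bar p_j)},\qquad\text{so that}\quad \E_Qx_j=0,\quad|x_j|\le1/\kappa,
\]
and use $\ba$ and $\bx$ interchangeably. By A3), the law of $\bA$ given $U$ has density $\Lambda_{\bxi(U)}$ with respect to $Q$, where
\[
\Lambda_{\bxi}(\bx)=\prod_{j=1}^k(1+\xi_jx_j).
\]
When the factors are nonnegative, $\Lambda_{\bxi}\le\exp(\sum_j\xi_jx_j)$. Hoeffding's lemma then gives
\begin{equation}\label{eq:moment}
\E_Q\Lambda_{\bxi}^{\,q}\le\exp\{q^2\gamma^2/(2\kappa^2)\}\qquad(q>0,\ \|\bxi\|_2\le\gamma).
\end{equation}
For each block, define $F_b(\bx)=\E\{\varphi_b(U)\Lambda_{\bxi(U)}(\bx)\}$. Then A1) and A2) give
\begin{equation}\label{eq:rep}
G(\ba):=\frac{\E\{Y\one(\bA=\ba)\}}{Q(\ba)}=F_{z(\ba)}(\ba),
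\qquad
\psi(\ba)=\E_QF_{z(\ba)} .
\end{equation}
Thus the data reveal $F_b$ only on the unknown set $\{z=b\}$, while the causal parameter is the mean of $F_b$ over the whole cube.

\section{Algorithm}\label{sec:alg}

Let $\mathcal Z$ be a known family of maps $\{0,1\}^k\to[K]$ that contains $z$, and put
\[
V=\log|\mathcal Z|+(k+K)\log(2k).
\]
The family may consist of all maps, in which case $\log|\mathcal Z|=2^k\log K$. For decision trees or circuits of polynomial size, $V$ is polynomial in $k$ and $K$. We use the minimum distance method of \citet{yatracos1985}.
\begin{itemize}
\item[1)] Replace each outcome $Y_i$, $i\le N$, by a Bernoulli variable with mean $Y_i$. This does not change $\psi$.
\item[2)] Among the models with binary outcome and $z\in\mathcal Z$, take a smallest set whose laws of $(\bA,Y)$ form a $(V/N)^{1/5}$-net in total variation. Call these laws $P_1,P_2,\dots$
\item[3)] With $\pr_N$ the empirical law, select the $P_i$ that minimizes $\max_B|P_i(B)-\pr_N(B)|$, where $B$ ranges over the sets $\{P_{i'}>P_{i''}\}$. Output the function $\widehat\psi$ and the partition $\widehat z$ of the selected model.
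\end{itemize}
The selected model need not be close to the truth in its latent part. The procedure establishes a statistical rate, and it is not computationally efficient.

\section{Statistical theory}

We first bound the disagreement between two models that explain the same data. We then turn to estimation, clustering and lower bounds. The proofs are in the Appendix.

\subsection{Upper bound for identification}

\begin{theorem}\label{thm:id}
Let $\eps\le1/100$. If two models give the same law of $(\bA,Y)$, then
\begin{equation}\label{eq:id}
\|\psi-\psi'\|_Q\le K^2\eps\,e^{Ch_\eps}=K^2\eps^{\,1-C/\log\log(1/\eps)} .
\end{equation}
More generally, suppose that the two laws are at total variation distance $\Delta$, and let $Q$ belong to the first model. Then for every $\eta\in[\eps,1/100]$,
\begin{equation}\label{eq:stable}
\|\psi-\psi'\|_Q\le K^2\eta\,e^{Ch_\eta}+e^{C\ell_\eta h_\eta}\Delta .
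\end{equation}
\end{theorem}

The blocks need not be balanced or separated. They may also be aligned with the confounding, as happens when both depend on the number of active components. The bound \eqref{eq:id} remains valid, with a larger $C$, if the error is averaged over the observed law of $\bA$. This follows from H\"older's inequality and \eqref{eq:moment} with $q=\sqrt{\ell_\eps}$.

Let $\mathcal W$ be the supremum of $\|\psi-\psi'\|_Q$ over pairs of models with the same law of $(\bA,Y)$. It is the largest possible diameter of the identified set. Theorem~\ref{thm:id} and Theorem~\ref{thm:lower}(i) below give its order.

\begin{corollary}
Let $\eps=\gamma/\sqrt k$. As $k\to\infty$, uniformly in $K\ge2$,
\[
c\min\bigl(K^2k^{-1/2},1\bigr)\le\mathcal W\le K^2k^{-1/2+o(1)} .
\]
Hence $\mathcal W\to0$ if $K\le k^{\alpha}$ for some $\alpha<1/4$, and $\mathcal W$ stays away from zero if $K\ge k^{1/4}$.
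\end{corollary}

Two partitions cut the cube into at most $K^2$ cells. By \eqref{eq:rep}, the difference $F_b-F'_{b'}$ vanishes on the cell $\{z=b,\,z'=b'\}$, and its mean is the disagreement on that cell. So we need to know that such a function cannot have both a large zero set and a large mean.

\begin{theorem}\label{thm:lo}
Let $\eps\le1/50$ and $\bar p_j\in[\kappa,1-\kappa]$. Let $F=\int\Lambda_{\bxi}\,d\nu(\bxi)$, where $\nu$ is a signed measure on $\{\bxi\in\R^k:\|\bxi\|_2\le\gamma,\ \|\bxi\|_\infty\le\eps\}$ and $|\nu|$ has mass at most one. Then
\[
|\E_QF|\cdot Q\bigl(|F|\le e^{-C\ell_\eps h_\eps}\bigr)\le\eps\,e^{Ch_\eps}.
\]
\end{theorem}

The bound depends neither on $k$ nor on the number of components in the mixture. For two components, the zero set is a level set of a linear form, which is the case treated by \citet{erdos1945}.

\subsection{Upper bound for estimation and clustering}

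\begin{theorem}\label{thm:est}
Let $\eps\le1/100$ and $n=N/V\ge16$. In every model with $z\in\mathcal Z$, the estimator of Section~\ref{sec:alg} satisfies
\[
\E\|\widehat\psi-\psi\|_Q\le K^2\eps\,e^{Ch_\eps}+CK^2\exp\bigl(-c\sqrt{\log n\,\log\log n}\bigr).
\]
\end{theorem}

When $V$ is polynomial in $k$, the sample may be far smaller than the number of treatments. The error $\mathcal E=\|\widehat\psi-\psi\|_Q$ also controls the recovery of the blocks and the choice of a treatment. Write $\psi_b$ and $\widehat\psi_b$ for the values of $\psi$ on $\{z=b\}$ and of $\widehat\psi$ on $\{\widehat z=b\}$.

\begin{corollary}\label{cor:cluster}
(i) If $|\psi_b-\psi_{b'}|\ge\Delta_{\min}>0$ for distinct nonempty blocks, there is a map $\sigma:[K]\to[K]$ with $Q(\sigma\circ\widehat z\ne z)\le2\mathcal E/\Delta_{\min}$.

(ii) Let $0<\beta\le1/K$, and let $\widehat w$ maximize $\E_Q(w\widehat\psi)$ subject to $0\le w\le1/\beta$ and $\E_Qw=1$. Drawing the treatment from $\widehat wQ$ gives a mean outcome of at least $\max\{\psi_b:Q(z=b)\ge\beta\}-\mathcal E/\beta$.
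\end{corollary}

\subsection{Lower bounds}

Call $z$ a \emph{count partition} if it is a function of $a_1+\dots+a_m$ for some $m\le k$. The simulations of \citet{gao2024} use a partition of this kind.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\gamma_0=\min(\gamma,1)$, $\eps\le\gamma_0/100$ and $k\ge\gamma_0^2/\eps^2$.
\begin{itemize}
\item[(i)] There are two models with the same law of $(\bA,Y)$ and $\|\psi-\psi'\|_Q\ge c\min(K^2\eps,1)$. They have count partitions, a binary $U$, and the same law of $(U,\bA)$.
\item[(ii)] Suppose that $\mathcal Z$ contains the count partitions and $N\ge16$. For every estimator, there is a model with $z\in\mathcal Z$ in which
\[
\E\|\widehat\psi-\psi\|_Q\ge c\min(K^2\eps,1)+c\exp\bigl(-C\sqrt{\log N\,\log\log N}\bigr).
\]
\item[(iii)] Suppose that the bound on $\|\bxi(U)\|_2$ is dropped. For each fixed $\eps$ and all large even $k$, there are two models with the same two blocks, the same law of $(\bA,Y)$, and $\|\psi-\psi'\|_Q\ge1/50$.
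\end{itemize}
\end{theorem}

Any $2\times K$ table of logits has rank at most two. The models in part (i) therefore belong to the logistic block hazard model with one period and two customer factors. So allowing an arbitrary confounder and an unknown assignment mechanism costs at most a factor $\eps^{-o(1)}$. For fixed $K$ and $N\ge V^2$, part (ii) matches the sampling term of Theorem~\ref{thm:est} up to the constant in the exponent.

\section{Discussion}

Treatment blocks were introduced to make estimation more precise. Our results show that they also identify causal effects under latent ignorability, up to an error that vanishes as the confounding is spread over more components. With overlap and few blocks, the absence of single-cause confounders is enough, and the confounder never has to be recovered.

The results have limits. They concern population effects averaged over treatments, and they do not recover the hazard of an individual customer. The constants are large, so the bounds are informative only for very small $\eps$. We do not know whether the factor $e^{Ch_\eps}$ can be removed. The slow sampling rate in Theorem~\ref{thm:lower}(ii) comes from a thin block, and balanced, well separated blocks may allow polynomial rates. An efficient algorithm and an extension to components that remain dependent given $U$ are also open.

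\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lo}}

The proof has five steps. Step 1 sets up random restrictions. Step 2 shows that the set where $|F|$ is tiny is rarely left under a small random perturbation. Steps 3 and 4 show that if $F$ has a large mean, it is not tiny on most small random subcubes. Step 5 concludes that the set must be small.

\subsubsection{Step 1: Parameters and random restrictions}

Write $\ell=\ell_\eps$ and $h=h_\eps$. Regard $F$ as a multilinear polynomial in $\bx\in\R^k$, and let $\mu=|\E_QF|=|F(\bm0)|\le1$. By increasing $C$, we may assume that $\eps$ is smaller than any given constant that depends on $(\gamma,\kappa)$. We do so throughout, using that $\sqrt\ell=o(h)$. We may also assume that $\mu\ge\eps e^{4h}$, since the claim is immediate otherwise. Set
\[
q=\sqrt\ell,\quad \lambda=64q/\kappa^2,\quad d=\lceil10h\rceil,\quad\delta=\eps^{9d},\quad
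m=\lfloor2\kappa\mu^2\eps^{-2}e^{-5h}\rfloor,\quad\pi=2\kappa/m .
\]
Then
\begin{equation}\label{eq:par}
e^h\le m\le\eps^{-2}\le m^d,\qquad \eps^2/\pi\le\mu^2e^{-5h},\qquad\pi/\lambda\ge m^{-2}.
\end{equation}

For $\rho\le2\kappa$, a \emph{$\rho$-restriction} $\omega$ treats the coordinates independently. It leaves $a_j$ free with probability $\rho$, fixes $a_j=1$ with probability $\bar p_j-\rho/2$, and otherwise fixes $a_j=0$. Filling the free coordinates with fair bits gives a draw from $Q$. For a free coordinate, write $y_j=2a_j-1$. Then $x_j$ is an affine function of $y_j$ with slope $s_j=1/\{2\bar p_j(1-\bar p_j)\}\in[2,1/\kappa]$.

Let $F_\omega$ be $F$ as a function of the free signs. We claim that
\begin{equation}\label{eq:restr}
\E\|F_\omega\|_{(\vartheta)}^2\le\exp(3\gamma^2/\kappa^2)\qquad\text{if }\rho\vartheta\le2 .
\end{equation}
For $F=\Lambda_{\bxi}$, the expectation is a product over $j$ of the factors
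\[
\E_Q(1+\xi_jx_j)^2+\rho(\vartheta-1)\xi_j^2s_j^2\le1+3\xi_j^2/\kappa^2 .
\]
The general case follows from the convexity of the squared norm.

\subsubsection{Step 2: The set where $|F|$ is tiny is stable}

\begin{lemma}\label{lem:jensen}
There is an absolute constant $C_0$ such that, for all $m\ge2$, $\delta>0$ and $g:\{\pm1\}^m\to\R$, and for uniform $\by$,
\[
\frac1m\sum_{i=1}^m\pr\bigl\{|g(\by)|\le\delta,\ |g(\by^{\oplus i})|\ge2\delta\bigr\}
\le C_0\sqrt{\frac{\log m}{m}}\,\Bigl\{1+\log\bigl(1+\|g\|_{(2)}^2/\delta^2\bigr)\Bigr\}.
\]
\end{lemma}

Let $(\ba,\ba')$ be a pair of treatments such that the pairs $(a_j,a'_j)$ are independent, $a_j$ and $a'_j$ both have mean $\bar p_j$, and
\begin{equation}\label{eq:pair}
\pr(a_j=1,a_j'=0)=\pr(a_j=0,a_j'=1)=\kappa/m .
\end{equation}
This pair can be generated as follows. Take a $2\kappa$-restriction $\omega$. Give each free coordinate an independent uniform label $i(j)\in[m]$ and an independent uniform sign $\sigma_j$. For $\by\in\{\pm1\}^m$, let $\ba(\by)$ be the completion with signs $\sigma_jy_{i(j)}$. For every fixed $\by$ and $i$, the pair $(\ba(\by),\ba(\by^{\oplus i}))$ has the law \eqref{eq:pair}.

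Let $g(\by)=F(\ba(\by))$. The monomial of $F_\omega$ indexed by $S$ becomes $\prod_{j\in S}\sigma_j$ times a monomial in $\by$ of degree at most $|S|$. These products of signs are orthonormal, so $\E_\sigma\|g\|_{(2)}^2\le\|F_\omega\|_{(2)}^2$. Now average Lemma~\ref{lem:jensen}, using \eqref{eq:restr} and the concavity of the logarithm. This gives
\begin{equation}\label{eq:noise}
\pr\bigl\{|F(\ba)|\le\delta,\ |F(\ba')|\ge2\delta\bigr\}\le C\sqrt{\frac{\log m}m}\,\log(1/\delta).
\end{equation}

\subsubsection{Step 3: The derivatives of $F$ are large and spread out}

Put $w_S(\bx)=\{\partial_SF(\bx)\}^2$ and $\Psi(\bx)=\sum_S\lambda^{|S|}w_S(\bx)$.

\begin{lemma}\label{lem:jet}
Let $x_1,\dots,x_k$ be independent with mean zero and $|x_j|\le1/\kappa$. Let $q\ge1$ and $\lambda=64q/\kappa^2$. Every multilinear polynomial $F$ with $F(\bm0)\ne0$ satisfies $\E\,\Psi(\bx)^{-q}\le|F(\bm0)|^{-2q}$.
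\end{lemma}

By Lemma~\ref{lem:jet} and Markov's inequality, $Q(\Psi<\mu^2e^{-h})\le e^{-qh}\le\eps$. Next, let $D(\bx)=\int\Lambda_{\bxi}(\bx)^2\,d|\nu|$. Jensen's inequality and \eqref{eq:moment} give
\[
Q(D>e^h)\le\exp(-qh+2\ell\gamma^2/\kappa^2)\le\eps .
\]
Call a treatment $\bx$ \emph{good} if $\Psi(\bx)\ge\mu^2e^{-h}$ and $D(\bx)\le e^h$. The good treatments have $Q$-probability at least $1-2\eps$.

On the cube, $1+\xi_jx_j\ge1/2$. Hence $|\partial_S\Lambda_{\bxi}|\le\Lambda_{\bxi}\prod_{j\in S}2|\xi_j|$, and the Cauchy--Schwarz inequality yields
\[
w_S(\bx)\le D(\bx)\int\prod_{j\in S}4\xi_j^2\;d|\nu| .
\]
For good $\bx$ this has two consequences. First, for every set $T$ of coordinates,
\begin{equation}\label{eq:spread}
\sum_{S\supseteq T}\lambda^{|S|}w_S\le e^he^{4\lambda\gamma^2}(4\lambda\eps^2)^{|T|}\le e^{2h}(4\lambda\eps^2)^{|T|}.
\end{equation}
Second, since $4e\lambda\gamma^2/d\le\ell^{-1/3}\le1/2$,
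\[
\sum_{|S|>d}\lambda^{|S|}w_S\le e^h\sum_{s>d}\frac{(4\lambda\gamma^2)^s}{s!}\le e^h\ell^{-d/3}\le e^h\eps^{10/3}\le\tfrac12\mu^2e^{-h}.
\]
Therefore
\begin{equation}\label{eq:M}
M(\bx):=\sum_{|S|\le d}\lambda^{|S|}w_S(\bx)\ge\tfrac12\mu^2e^{-h}.
\end{equation}

\subsubsection{Step 4: Most restrictions of $F$ are not tiny}

From now on, $\omega$ is a $(4\kappa/m)$-restriction with free set $R$, and $\ba$ is a uniform completion of it with code $\bx$. Given $\ba$, the events $\{j\in R\}$ are independent, with probabilities $\pi_j=\pi/Q(A_j=a_j)\ge\pi$. We use a weighted form of the inequality of \citet{janson1990}.

\begin{lemma}\label{lem:janson}
Let $R\subseteq[k]$ contain each element independently. Let $Z=\sum_Sc_S\one(S\subseteq R)$ with $c_S\ge0$ and $\E Z>0$, and let $\Gamma=\sum_{S\cap S'\ne\emptyset}c_Sc_{S'}\pr(S\cup S'\subseteq R)$, a sum over ordered pairs. Then $\pr(Z\le\E Z/2)\le\exp\{-(\E Z)^2/(8\Gamma)\}$.
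\end{lemma}

Condition on a good $\bx$. Take $c_S=\lambda^{|S|}w_S/\prod_{j\in S}\pi_j$ for $|S|\le d$, and $c_S=0$ otherwise. Then $\E Z=M$. Group the pairs by $T=S\cap S'$ and use \eqref{eq:spread} to get
\[
\Gamma\le\sum_{|S|\le d}\lambda^{|S|}w_S\sum_{\emptyset\ne T\subseteq S}e^{2h}\Bigl(\frac{4\lambda\eps^2}{\pi}\Bigr)^{|T|}
\le Me^{2h}\Bigl\{\Bigl(1+\frac{4\lambda\eps^2}\pi\Bigr)^d-1\Bigr\}
\le Me^{3h}\frac{\eps^2}\pi .
\]
The last step uses $4d\lambda\eps^2/\pi\le1$ and $8d\lambda\le e^h$. By \eqref{eq:par} and \eqref{eq:M}, $M^2/(8\Gamma)\ge e^h/16\ge\ell$. So $Z>M/2$ with conditional probability at least $1-\eps$.

Let $J=\sum_{S\subseteq R}w_S(\bx)$. We have $J\ge(\pi/\lambda)^dZ\ge m^{-2d}Z$ and $M/2\ge\eps^2\ge m^{-d}$. Removing the conditioning gives
\begin{equation}\label{eq:J}
\pr(J<m^{-3d})\le3\eps .
\end{equation}

Call $\omega$ \emph{tame} if $\|F_\omega\|_{(m)}\le1/\eps$. By \eqref{eq:restr}, this fails with probability at most $\eps$. Since $s_j\ge1$, derivatives in $\bx$ are no larger in absolute value than the corresponding derivatives in the free signs. So for tame $\omega$,
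\[
\E(J\mid\omega)\le\sum_{S\subseteq R}\|\partial_SF_\omega\|_2^2=\|F_\omega\|_{(2)}^2
\le\|F_\omega\|_2\,\|F_\omega\|_{(4)}\le\|F_\omega\|_2/\eps .
\]
If in addition $\|F_\omega\|_2<m^{-4d}$, the right side is at most $m^{-3d}/2$, and hence $\pr(J<m^{-3d}\mid\omega)\ge1/2$. By \eqref{eq:J}, such restrictions have probability at most $6\eps$. Thus, with probability at least $1-7\eps$,
\begin{equation}\label{eq:goodomega}
\|F_\omega\|_2\ge m^{-4d}\qquad\text{and}\qquad\|F_\omega\|_{(m)}^2\le\eps^{-2}\le m^{9d}\|F_\omega\|_2^2 .
\end{equation}

\subsubsection{Step 5: Conclusion}

Suppose that $\omega$ satisfies \eqref{eq:goodomega}. Apply Jensen's inequality to the concave function $t\mapsto t^{\log3/\log m}$, with the probability weights $\widehat{F_\omega}(S)^2/\|F_\omega\|_2^2$. This gives $\|F_\omega\|_{(3)}^2\le3^{9d}\|F_\omega\|_2^2$. Also, $\|F_\omega\|_2/2\ge\eps^{8d}/2\ge2\delta$. The Paley--Zygmund and Bonami inequalities now show that a uniform completion $\ba'$ of $\omega$ satisfies
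\[
\pr\bigl\{|F(\ba')|\ge2\delta\mid\omega\bigr\}\ge\frac9{16}\,\frac{\|F_\omega\|_2^4}{\|F_\omega\|_4^4}\ge\frac12\,3^{-18d}.
\]
Two conditionally independent completions $\ba,\ba'$ of $\omega$ have the joint law \eqref{eq:pair}. Combining the last display with \eqref{eq:noise}, we obtain
\[
\frac12\,3^{-18d}\bigl\{Q(|F|\le\delta)-7\eps\bigr\}\le C\sqrt{\frac{\log m}m}\,\log(1/\delta).
\]
Here $d\le11h$, $\log m\le2\ell$, $\log(1/\delta)=9d\ell$ and $m\ge\kappa\mu^2\eps^{-2}e^{-5h}$. Hence $Q(|F|\le\delta)\le e^{Ch}\eps/\mu$. Since $\delta\ge e^{-99\ell h}$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:id}}

It suffices to prove \eqref{eq:stable}, since \eqref{eq:id} is the case $\Delta=0$, $\eta=\eps$. We may assume that $\Delta\le\eta$, since otherwise the right side exceeds one.

We first express the second model relative to $Q$. Its marginals satisfy $\|\bar{\bm p}'-\bar{\bm p}\|_\infty\le\eta$. For a unit vector $\bm v$, the variance of $\bm v^\top\bA$ is at most $1/4+\gamma^2$ in both models. If $\bar{\bm p}'\ne\bar{\bm p}$, take $\bm v$ along their difference, and apply Chebyshev's inequality at the midpoint of the two means. This gives
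\[
\tfrac12\ge\Delta\ge1-8(1/4+\gamma^2)/\|\bar{\bm p}'-\bar{\bm p}\|_2^2 ,
\]
so $\|\bar{\bm p}'-\bar{\bm p}\|_2\le2+4\gamma$. Measured from $\bar{\bm p}$, the shifts of the second model therefore have Euclidean norm at most $2+5\gamma$ and entries at most $2\eta$. Define $F'_b$ and $G'$ with these shifts and with $Q$. Then \eqref{eq:rep} holds for both models.

Theorem~\ref{thm:lo}, with parameters $(2+5\gamma,2\eta)$, applies to each function $F_{bb'}=(F_b-F'_{b'})/2$. With $\delta=e^{-C\ell_\eta h_\eta}$, it gives
\[
|\E_QF_{bb'}|\,Q(|F_{bb'}|\le\delta)\le2\eta\,e^{Ch_\eta}.
\]
On the cell $\{z=b,\,z'=b'\}$ we have $G-G'=2F_{bb'}$ and $\psi-\psi'=2\E_QF_{bb'}$. Moreover, $|\psi-\psi'|\le1$ and $\|G-G'\|_Q\le2\Delta$. Therefore
\[
\|\psi-\psi'\|_Q\le Q(|G-G'|>2\delta)+\sum_{b,b'}2|\E_QF_{bb'}|\,Q(|F_{bb'}|\le\delta)
\le\frac\Delta\delta+4K^2\eta\,e^{Ch_\eta}.
\]
Increasing $C$ completes the proof. \qed

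\subsection{Proof of Theorem \ref{thm:est} and Corollary \ref{cor:cluster}}

We bound the size of a $t$-net, for $0<t<1$, by Maurey's sampling argument. Given a model with binary outcome, replace the law of $U$ by the empirical law of $r$ independent draws. The probability of a point $(\ba,y)$ changes in expected absolute value by at most $r^{-1/2}Q(\ba)\{\E\Lambda_{\bxi(U)}(\ba)^2\}^{1/2}$. By \eqref{eq:moment}, these bounds sum to at most $Cr^{-1/2}$. So some uniform mixture of $r\le Ct^{-2}$ types is within $t/4$ of the model in total variation.

Round the assignment probabilities of these types down to multiples of $t/(8k)$, and their outcome means down to multiples of $t/8$. This moves the law by at most $t/4$. The logarithm of the number of rounded laws is at most
\[
\log|\mathcal Z|+r(k+K)\log(9k/t)\le CVt^{-3}.
\]
For each rounded law, choose a model within $t/2$ of it, if there is one. The chosen models form a $t$-net.

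For a $t$-net of size $\mathcal N$, the minimum distance estimate has expected total variation error at most $3t+C\sqrt{\log(2\mathcal N)/N}$ \citep[Chapters~6 and~7]{devroye2001}. With $t=n^{-1/5}$, this is at most $Cn^{-1/5}$. By \eqref{eq:stable},
\[
\E\|\widehat\psi-\psi\|_Q\le K^2\eta\,e^{Ch_\eta}+Ce^{C\ell_\eta h_\eta}n^{-1/5}\qquad(\eps\le\eta\le1/100).
\]
We may assume that $n$ exceeds any given constant. Take $\eta=\max(\eps,\eta_n)$, where $\eta_n=\exp(-c_1\sqrt{\log n\log\log n})$. Then $\ell_\eta h_\eta\le3c_1^2\log n$, so for small $c_1$ the second term is at most $Cn^{-1/10}\le C\sqrt{\eta_n}$. The first term is at most $K^2\eps e^{Ch_\eps}+K^2\sqrt{\eta_n}$. This proves the theorem.

For Corollary~\ref{cor:cluster}(i), let $\sigma(b)$ be a nonempty true block whose value is nearest to $\widehat\psi_b$. Wherever $\sigma\circ\widehat z\ne z$, we have $|\widehat\psi-\psi|\ge\Delta_{\min}/2$, and Markov's inequality applies. For (ii), let $Q(z=b)\ge\beta$ and $w=\one(z=b)/Q(z=b)$. The optimality of $\widehat w$ gives
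\[
\E_Q\{(w-\widehat w)\psi\}\le\E_Q\{(w-\widehat w)(\psi-\widehat\psi)\}\le\mathcal E/\beta. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:lower}}

In all three constructions the outcome is binary and $\bar p_j=1/2$, so $Q$ is uniform. The two models share the law of $(U,\bA)$. Their observed laws are then at total variation distance $\|G-G'\|_Q$. Components that are not mentioned are independent fair coins, and outcome means that are not mentioned equal $1/2$.

\paragraph{Part (i).}
The assignment is of the kind used in the binary example of \citet{damour2019}. Let $J=\min\{K-1,\lfloor(\gamma_0/(2\eps))^{1/2}\rfloor\}$ and $m=2J^4$. Then $m\le k$ and $m\eps^2\le\gamma^2$. Let $U=\pm1$ with equal probability, and let $\xi_j=\eps U$ for $j\le m$. With $i=a_1+\dots+a_m-m/2$, the densities of the two types satisfy
\[
\Lambda_+/\Lambda_-=\zeta^{\,i},\qquad\zeta=\Bigl(\frac{1+2\eps}{1-2\eps}\Bigr)^2 .
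\]
Here $8\eps\le\log\zeta\le9\eps$, so $\zeta^{J^2}\le e^{4.5}$.

Each $i\in\{1,\dots,J^2\}$ can be written uniquely as $i=b+J(b'-1)$ with $b,b'\in[J]$. Put such a treatment in block $b$ of the first model and in block $b'$ of the second. All other treatments form block $J+1$ in both. For $b,b'\in[J]$, set
\[
\varphi_b(+1)=\tfrac12+e^{-6}\zeta^{-b},\qquad\varphi'_{b'}(-1)=\tfrac12+e^{-6}\zeta^{J(b'-1)} .
\]
These numbers lie in $(0,1)$. Since $\zeta^{-b}\Lambda_+=\zeta^{J(b'-1)}\Lambda_-$ on the cell $(b,b')$, we have $G=G'$. On the same cell,
\[
\psi'-\psi=\tfrac12e^{-6}\zeta^{-b}(\zeta^{\,i}-1)\ge c\,\eps\,i .
\]
By Stirling's formula, each value $i\in\{1,\dots,J^2\}$ has $Q$-probability at least $c/J^2$. Hence $\|\psi-\psi'\|_Q\ge c\eps J^2\ge c\min(K^2\eps,1)$.

\paragraph{Part (ii).}
If two observed laws are within $1/(2N)$ in total variation, Le Cam's two-point bound shows that every estimator has risk at least $\|\psi-\psi'\|_Q/4$ in one of the two models. Part (i) thus gives the first term. It suffices to obtain the second term separately.

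Let $m$ be the largest even integer not exceeding $\gamma_0^2/\eps^2$. Let $d$ be the smallest positive even integer with $d^{d^2}\ge2N$, so that $d\log d\le C\sqrt{\log N\log\log N}$. If $d>2m$, then $\eps\ge c/\sqrt d$ and the first term already suffices. So assume that $d\le2m$.

Let $U$ be uniform on $[-1,1]$, let $\theta=\gamma_0/\sqrt m$, and let $\xi_j=\tanh(\theta U)/2$ for $j\le m$. Assumptions A4) and A5) hold. The density given $U=u$ is $e^{\gamma_0us}/\cosh^m(\theta u)$, where $s=m^{-1/2}\sum_{j\le m}(2a_j-1)$. Block 1 is $\{|s|\le\beta\}$ with $\beta=d^{-d}$, and block 2 is its complement. Since $m$ is even, block 1 has $Q$-probability at least $c\beta$.

The first model has all outcome means equal to $1/2$. In the second, let
\[
\varphi'_1(u)=\tfrac12+\tfrac14\cosh^m(\theta u)\,\mathrm P_d(u),
\]
where $\mathrm P_d$ is the Legendre polynomial of degree $d$. This lies in $[0,1]$, because $|\mathrm P_d|\le1$ and $\cosh^m(\theta u)\le e^{1/2}$. Since $\mathrm P_d$ is orthogonal to lower powers, on block 1 we have
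\[
|G'-G|=\tfrac14\bigl|\E\{\mathrm P_d(U)e^{\gamma_0Us}\}\bigr|\le\tfrac14\sum_{r\ge d}\beta^r/r!\le\beta^d\le\frac1{2N}.
\]
By Rodrigues' formula, $\E\{U^r\mathrm P_d(U)\}\ge0$ for all $r$, and
\[
\E\{U^d\mathrm P_d(U)\}=\frac{2^d(d!)^2}{(2d+1)!}\ge\frac{2^{-d}}{2d+1}.
\]
The Taylor coefficients of $\cosh^m(\theta u)$ are nonnegative, and the coefficient of $u^d$ is at least $\binom m{d/2}(\theta^2/2)^{d/2}\ge(\gamma_0^2/d)^{d/2}$. Therefore
\[
\|\psi'-\psi\|_Q\ge c\beta\,\frac{2^{-d}}{2d+1}\Bigl(\frac{\gamma_0^2}d\Bigr)^{d/2}\ge e^{-Cd\log d}.
\]

\paragraph{Part (iii).}
Let $\xi_j=\tanh(U)/2$ for all $j$. With $i=\sum_ja_j-k/2$, the density given $U=u$ is $\Lambda_u=e^{2ui}/\cosh^ku$. Let $r=\lceil\sqrt k\rceil$, and let block 1 be $\{0\le i\le r\}$. Its $Q$-probability exceeds $0.4$ for large $k$.

Choose $u_0,\dots,u_r$ so that the numbers $e^{2u_l}$ are equally spaced from $1$ to $e^{\eps}$. Lagrange interpolation gives $e^{2\eps i}=\sum_lc_le^{2u_li}$ for $0\le i\le r$. Since $e^{2\eps}-1\le3(e^\eps-1)$, we have $|c_l|\le(3r)^r/\{l!(r-l)!\}$, and so $\sum_l|c_l|\le(6e)^r$. Hence, on block 1,
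\[
\Lambda_\eps=\sum_lc'_l\Lambda_{u_l},\qquad\sum_l|c_l'|\le(6e)^r\Bigl\{\frac{\cosh(\eps/2)}{\cosh\eps}\Bigr\}^k .
\]
The last bound is exponentially small in $k$.

Let $U$ put mass $1/4$ on each of $\pm\eps$, and mass $1/(4r+2)$ on each of the $2r+1$ points $\pm u_l$. The first model has all outcome means equal to $1/2$. In the second, let $\varphi_1'(\eps)=3/4$ and $\varphi'_1(u_l)=1/2-(4r+2)c'_l/16$. For large $k$ these values lie in $[0,1]$. Then $G=G'$, while $\psi'-\psi=(1-\sum_lc_l')/16$ on block 1. This tends to $1/16$, which proves the claim. \qed

\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma \ref{lem:jensen}}

The argument is modelled on Jensen's formula, which bounds the number of zeros of an analytic function by the logarithm of its growth. By scaling, take $\delta=1$, and put $H=\log(1+\|g\|_{(2)}^2)$.

We work with real matrices indexed by $\{\pm1\}^m$. Let $X_i$ be the permutation matrix of $\by\mapsto\by^{\oplus i}$, and let $Z_i$ and $D$ be the diagonal matrices with entries $y_i$ and $g(\by)$. Put $B_0=\sum_iX_i$. Write $\tau=2^{-m}\operatorname{Tr}$, also for matrices of twice the size. Define
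\[
D_t=e^{tB_0}De^{-tB_0},\qquad u(t)=\tau\log(I+D_t^\top D_t).
\]

\emph{(a) Growth of $u$.} The matrix $Z_i$ anticommutes with $X_i$ and commutes with the other $X_{i'}$. Hence
\[
D_t=\sum_S\widehat g(S)\prod_{i\in S}e^{2tX_i}Z_i .
\]
Each product is a tensor product of $2\times2$ matrices. The factor $e^{2tX_i}Z_i$ has trace zero and normalized squared Frobenius norm $\cosh4t$. So the products for distinct $S$ are orthogonal, and $\tau(D_t^\top D_t)=\sum_S(\cosh4t)^{|S|}\widehat g(S)^2$. Since $\cosh1<2$ and the logarithm is concave,
\begin{equation}\label{eq:growth}
0\le u(t)\le H\qquad(|t|\le1/4).
\end{equation}

\emph{(b) Derivatives of $u$.} Let $B=B_0\oplus B_0$, and put
\[
E_t=e^{tB}\begin{pmatrix}I\\D\end{pmatrix}=\begin{pmatrix}I\\D_t\end{pmatrix}e^{tB_0},\qquad
P=E_t(E_t^\top E_t)^{-1}E_t^\top,\qquad W=(I-P)BP .
\]
Thus $P$ is the orthogonal projection onto the range of $E_t$. Since $\operatorname{Tr}B_0=0$, we have $u(t)=2^{-m}\log\det(E_t^\top E_t)$. From $E_t'=BE_t$ we obtain
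\[
u'=2\tau(BP),\qquad P'=BP+PB-2PBP=W+W^\top,\qquad u''=4\mathcal I,
\]
where $\mathcal I(t)=\tau(W^\top W)=\tau(B^2P)-\tau(BPBP)\ge0$. Differentiating once more gives
\[
\mathcal I'=\tau\{B(I-2P)B(W+W^\top)\}=2\tau(BWW^\top)-2\tau(BW^\top W).
\]

\emph{(c) $\mathcal I$ varies slowly.} The eigenvalues of $B_0$ are distributed as a sum of $m$ fair signs. Split $B$ spectrally at absolute value $r=\sqrt{6m\log m}\ge2$. By Hoeffding's inequality, the part with larger eigenvalues has $\tau$-trace norm at most $4me^{-r^2/(2m)}=4m^{-2}$. The matrices $WW^\top$ and $W^\top W$ are positive semidefinite, with $\tau$-trace $\mathcal I$ and operator norm at most $m^2$. So each of the two traces in the last display is at most $r\mathcal I+4$ in absolute value, and
\[
|\mathcal I'|\le4r\mathcal I+16\le4r(\mathcal I+2).
\]
By Gr\"onwall's inequality, $\mathcal I(t)\ge\mathcal I(0)/e-2$ for $|t|\le1/(4r)$. Note that $1/(4r)\le1/8$. Taylor's formula and \eqref{eq:growth} now give
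\[
2H\ge u(\tfrac14)+u(-\tfrac14)-2u(0)=\int_{-1/4}^{1/4}\bigl(\tfrac14-|t|\bigr)\,4\mathcal I(t)\,dt\ge\frac{\mathcal I(0)/e-2}{4r}.
\]
Hence $\mathcal I(0)\le e(8rH+2)$.

\emph{(d) The value $\mathcal I(0)$.} View the doubled space as one plane for each $\by$. At $t=0$, the projection $P$ acts in the plane at $\by$ as the projection onto the line through $(1,g(\by))$. The matrix $B$ copies a vector in this plane to the planes at the $m$ neighbours $\by^{\oplus i}$. Therefore
\[
\mathcal I(0)=\sum_{i=1}^m\E\sin^2\bigl\{\arctan g(\by)-\arctan g(\by^{\oplus i})\bigr\}.
\]
If $|g(\by)|\le1$ and $|g(\by^{\oplus i})|\ge2$, the squared sine is at least $1/10$. So the sum of the $m$ probabilities in the lemma is at most $10e(8rH+2)$. Dividing by $m$ proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:jet}}

We first show that, for vectors $\bm\alpha\ne\bm0$ and $\bm\beta$ and a mean-zero variable $x$ with $|x|\le1/\kappa$,
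\begin{equation}\label{eq:twopoint}
\E\bigl(\|\bm\alpha+x\bm\beta\|^2+\lambda\|\bm\beta\|^2\bigr)^{-q}\le\|\bm\alpha\|^{-2q}.
\end{equation}
Normalize $\|\bm\alpha\|=1$, and put $t=\langle\bm\alpha,\bm\beta\rangle$. The expression in parentheses is at least $1+v$, where $v=2tx+\lambda t^2$. If $\lambda|t|\ge2/\kappa$, then $v\ge0$ and we are done. Otherwise $|v|\le4|t|/\kappa\le1/(8q)$. In this range $(1-|v|)^{-q-2}\le(7/8)^{-3}<2$, so Taylor's theorem gives $(1+v)^{-q}\le1-qv+2q^2v^2$. Taking expectations,
\[
\E(1+v)^{-q}\le1-q\lambda t^2+32q^2t^2/\kappa^2\le1 .
\]
This proves \eqref{eq:twopoint}.

Now let $\bx^{j}=(x_1,\dots,x_j,0,\dots,0)$ and $\Psi_j=\sum_{S\subseteq[j]}\lambda^{|S|}\{\partial_SF(\bx^{j})\}^2$. Then $\Psi_0=F(\bm0)^2$ and $\Psi_k=\Psi$. Define vectors indexed by $S\subseteq[j-1]$ by
\[
\alpha_S=\lambda^{|S|/2}\,\partial_SF(\bx^{j-1}),\qquad\beta_S=\lambda^{|S|/2}\,\partial_{S\cup\{j\}}F(\bx^{j-1}).
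\]
By multilinearity, $\Psi_{j-1}=\|\bm\alpha\|^2$ and $\Psi_j=\|\bm\alpha+x_j\bm\beta\|^2+\lambda\|\bm\beta\|^2$. So every $\Psi_j$ is positive, and \eqref{eq:twopoint} shows that $\Psi_j^{-q}$ is a supermartingale. \qed

\subsubsection{Proof of Lemma \ref{lem:janson}}

We repeat Janson's argument with weights. If $\Gamma=0$, then $Z$ is constant and the probability is zero. Otherwise, let $Z_S$ be the part of $Z$ contributed by the sets that meet $S$. The remainder $Z-Z_S$ is independent of the event $\{S\subseteq R\}$. For $s\ge0$, Harris's inequality, applied given this event, yields
\[
\E(e^{-sZ}\mid S\subseteq R)\ge\E(e^{-sZ_S}\mid S\subseteq R)\,\E e^{-s(Z-Z_S)}
\ge\{1-s\E(Z_S\mid S\subseteq R)\}\,\E e^{-sZ}.
\]
Multiply by $c_S\pr(S\subseteq R)$ and sum over $S$. This gives $-\frac{d}{ds}\log\E e^{-sZ}\ge\E Z-s\Gamma$, and so $\log\E e^{-sZ}\le-s\E Z+s^2\Gamma/2$. Markov's inequality with $s=\E Z/(2\Gamma)$ completes the proof. \qed

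\end{document}
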